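# Newton Steps Cannot Be Taken Locally: Regret–Communication Trade-offs for Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online Newton step achieves logarithmic regret on exp-concave losses by replacing the Hessian with outer products of gradients. We determine how much communication this requires when $n$ agents each control one coordinate of a joint decision and each observe only their own partial derivative. Suppose the agents may pool all their information in $C$ of the $T$ rounds. Against an adversary that responds to their decisions, the minimax regret is $\min\{\sqrt{nT},\,nT/(C+1)\}$ up to one logarithm. In particular, no coordinatewise algorithm improves on the rate of gradient descent, even in dimension two. Against an oblivious adversary, a randomized Newton step achieves regret $\tilde O(n(T/C)^{2/3})$ on generalized linear losses with an interior comparator. For $n\ge3$ this is optimal up to logarithms whenever $C\ge n^{3/5}T^{2/5}$, and every smaller budget forces regret $\tilde\Omega(n^{3/5}T^{2/5})$. The lower bounds allow unlimited computation, memory, message length and shared randomness.

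##### 1. Introduction

In distributed online optimization, a group of agents makes decisions repeatedly while the objective changes. Performance is measured by regret against the best fixed decision. Online gradient descent has regret of order $\sqrt T$ on convex losses [2]. On exp-concave losses, the online Newton step reduces this to order $\log T$ using only gradients [3].

Chu [1] proposed to bring this speed-up to multi-agent systems by letting each agent build a Newton matrix from its own gradients. When the agents' vectors are stacked, the resulting preconditioner is block diagonal. This suits the regret considered in [1], in which each term depends on one agent's decision. In many systems, however, the loss couples the decisions, and no agent can compute the off-diagonal blocks. Can the agents still obtain the effect of Newton's method, and how often must they communicate to do so?

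The question does not arise for the other two classical loss classes. On a box, projected gradient descent acts separately on each coordinate, so it attains the standard convex and strongly convex rates without communication. For exp-concave losses, the failure of a particular diagonal method settles nothing. An agent's decision changes the derivatives that the others observe, so the agents can signal through the loss itself.

This paper makes three contributions.

(i) For the adversary of [1], which chooses the loss after seeing the decisions, we determine the minimax regret for all $n$, $T$ and $C$ up to a factor $\log T$. Without communication it is $\Theta(\sqrt{nT})$.

(ii) For an oblivious adversary, we give a randomized algorithm that replaces $T/C$ by $(T/C)^{2/3}$ on generalized linear losses, including the logarithmic and logistic losses.

(iii) We prove that the exponent $2/3$ is optimal, and that signalling through the loss cannot bring the regret polynomially below $n^{3/5}T^{2/5}$. Thus, for three or more agents, regret $n\operatorname{polylog}T$ requires $T/\operatorname{polylog}T$ communication rounds under either adversary.

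Section 2 reviews earlier work and Section 3 defines the problem. Section 4 presents the algorithm. Section 5 states the main theorems and proves the upper bounds, and Section 6 proves the lower bounds. Section 7 lists what remains open.

##### 2. Related Work

Most work on distributed online optimization treats the consensus problem, where each agent has a complete copy of the decision and a loss of its own. Yan et al. [4] and Wan et al. [5] studied convex and strongly convex losses. Qiu, Zhang and Wan [6] recently obtained nearly optimal polylogarithmic regret for exp-concave losses, with gossip in every round. Raginsky, Kiarashi and Willett [7] and Lee, Nedić and Raginsky [8] instead assigned the coordinates of one decision to different agents, and proved square-root regret for convex losses. We use this second formulation.

Diagonal AdaGrad [9], Adam [10] and coordinate MetaGrad [11] are protocols without communication in our sense. We know of no earlier lower bound excluding logarithmic exp-concave regret for all coordinatewise algorithms. Lazy algorithms [12, 13] also benefit from randomizing against an oblivious adversary. Their lower bounds restrict how often the decision changes, whereas our agents may move in every round.

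Several of our tools have earlier sources. The quadratic surrogates and the determinant argument come from [3]. The local rule in Section 4 uses coin betting [14] to replicate an option payoff, in the spirit of [15]. Signalling through actions goes back to Witsenhausen [16], as does the principle that imperfectly correlated observers cannot agree on a nonconstant value [17]. Lemma 6 adapts the composition argument of [18].

##### 3. Preliminaries

###### 3.1. Notation and Assumptions

We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_A^2=v^\top Av$ and $z_+=\max\{z,0\}$. Throughout, $2\le n\le T$. Decisions lie in $\mathcal X=[-1,1]^n$ and comparators lie in $\mathcal U=[-\frac12,\frac12]^n$. Every loss is differentiable, with $\|\nabla f\|_1\le1$ on $\mathcal X$. We use three classes.

- $\mathcal E_\alpha$, for $0<\alpha\le1$: losses for which $e^{-\alpha f}$ is concave on $\mathcal X$.
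- $\mathcal G_\kappa$, for $\kappa\ge4$: generalized linear losses $f(x)=\phi(a\cdot x)$ with $\|a\|_1\le\frac12$ and $\phi',\phi''\in[1/\kappa,\kappa]$ on $[-\frac12,\frac12]$. Both $a$ and $\phi$ may change with time and are unknown.
- $\mathcal L$: logarithmic losses $f(x)=-\log(1-a\cdot x)$ with $\|a\|_1\le\frac12$.

Then $\mathcal L\subset\mathcal E_1$ and $\mathcal L\subset\mathcal G_\kappa\subset\mathcal E_{\kappa^{-3}}$. Constants in upper bounds may depend on $\alpha$ or $\kappa$. Constants in lower bounds are absolute. The next two lemmas are standard [3].

**Lemma 1.** *Let $f\in\mathcal E_\alpha$, $\gamma=\min\{\alpha,1/4\}/8$ and $r=\nabla f(x)\cdot(x-u)$, where $x,u\in\mathcal X$. Then $f(x)-f(u)\le r-2\gamma r^2$.*

*Proof.* Concavity of $e^{-8\gamma f}$ gives $f(x)-f(u)\le(8\gamma)^{-1}\log(1+8\gamma r)$. Apply $\log(1+z)\le z-z^2/4$, which holds for $|z|\le1/2$. □

**Lemma 2.** *Divide the rounds into consecutive phases $I_1,I_2,\dots$. Let $\|v_t\|\le1$ and $\lambda\ge1$, and put*
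$$G_p=\lambda I+\sum_{t\text{ before }I_p}v_tv_t^\top,\qquad \chi_p=\sum_{t\in I_p}\|v_t\|_{G_p^{-1}}^2.$$
*Then $\sum_p\min\{1,\chi_p\}\le2n\log(1+T)$.*

*Proof.* We have $\min\{1,\chi_p\}\le2\log(1+\chi_p)\le2\log(\det G_{p+1}/\det G_p)$. Sum over $p$. □

###### 3.2. The Distributed Problem

The agents share a random seed. In round $t$, agent $i$ chooses $x_{t,i}\in[-1,1]$. The team suffers $f_t(x_t)$, and agent $i$ observes only the coordinate $g_{t,i}$ of $g_t=\nabla f_t(x_t)$. Any agent may then *call* a communication round, in which all agents learn each other's entire histories. The agents' rules are arbitrary measurable maps. The regret is
$$\mathrm{Reg}_T=\sum_{t=1}^Tf_t(x_t)-\min_{u\in\mathcal U}\sum_{t=1}^Tf_t(u).$$

A *responsive* adversary chooses $f_t$ after seeing $x_1,\dots,x_t$. An *oblivious* adversary fixes all losses in advance, independently of the seed. A protocol has *budget* $C\in[0,T]$ if its expected number of communication rounds is at most $C$ against every admissible adversary. We write $R^{\rm res}_C(\mathcal F)$ and $R^{\rm obl}_C(\mathcal F)$ for the minimax expected regrets with budget $C$ and losses in $\mathcal F$.

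Lower bounds in this model also apply to every network topology and to the larger comparator set $\mathcal X$.

##### 4. Sampled Online Newton Step Algorithm

###### 4.1. Algorithm

Given a division into phases and $\lambda\ge1$, define
$$h_t(u)=g_t\cdot(u-x_t)+\gamma\big(g_t\cdot(u-x_t)\big)^2,\qquad F_p(u)=\frac\lambda2\|u\|^2+\sum_{t\text{ before }I_p}h_t(u),$$
$$m_p=\arg\min_{u\in\mathcal U}F_p(u),\qquad A_p=\lambda I+2\gamma\sum_{t\text{ before }I_p}g_tg_t^\top.\tag{1}$$
For $1\le C\le T$, the algorithm uses
$$M=\lceil(2T/C)^{1/3}\rceil,\qquad \ell=\lceil10\log T\rceil,\qquad \lambda=64\ell^2M^2,\qquad \delta=e^{1-\ell}.$$
A *block* has $M^2$ rounds and a *phase* has $M$ blocks. The last block and phase may be shorter.

> **Algorithm 1: Sampled Online Newton Step.** For each phase $p$:
>
> 1. Communicate if $p>1$. Compute $m_p$ and $A_p$, and set $w=m_p$.
> 2. For each block $b$ of the phase:
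>    - (a) Each agent $i$ runs the local rule with base point $w_i$ and obtains a number $\widetilde Z_{b,i}$.
>    - (b) Draw a fresh shared bit $B_b$ with $\mathbb P(B_b=1)=1/M$.
>    - (c) If $B_b=1$ and fewer than $\ell$ updates have occurred in this phase, communicate and update $w\leftarrow w-MA_p^{-1}\widetilde Z_b$.

**The local rule.** Agent $i$ divides the block into stretches $j=0,1,\dots$. Stretch $j$ ends when the sum of $|g_{t,i}|$ over it reaches $4^j$, or when the block ends. Put $s=2^{j+1}$. In round $t$ of stretch $j$, the agent computes
$$K_t^\pm=\prod_{t'<t\text{ in the stretch}}\Big(1\pm\frac{g_{t',i}}s\Big),\qquad \beta_t^\pm=\frac{\delta K_t^\pm}{1+\delta K_t^\pm},$$
and plays
$$x_{t,i}=w_i-(1+w_i)\beta_t^++(1-w_i)\beta_t^-.\tag{2}$$
It clips the sum of its derivatives over the stretch to $[-s\ell,s\ell]$. The output $\widetilde Z_{b,i}$ is the total of these clipped sums.

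###### 4.2. Algorithm Analysis

The expected number of communication rounds is at most $2T/M^3\le C$.

The design has a simple motivation. A Newton step after every block would give regret about $nM^2$. If an agent sees a large trend within a block, the local rule earns enough from the trend to justify clipping it. After clipping, each Newton step has length $O(1/M)$. It can therefore be taken with probability $1/M$ and enlarged by a factor $M$ without leaving $\mathcal X$. Recomputing $m_p$ removes the sampling error after every phase.

##### 5. Convergence Analysis

The main results are the following two theorems.

**Theorem 1 (responsive adversary).** *There is $c>0$ such that, for $n\ge2$ and $0\le C\le T$,*
$$c\min\Big\{\sqrt{nT},\frac{nT}{C+1}\Big\}\le R^{\rm res}_C(\mathcal L)\le R^{\rm res}_C(\mathcal E_\alpha)=O\Big(\min\Big\{\sqrt{nT},\frac{nT\log T}{C+1}\Big\}\Big).$$
*For deterministic protocols, the lower bound also holds against an oblivious adversary.*

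**Theorem 2 (oblivious adversary).**

*(a) For $1\le C\le T$, Algorithm 1 gives*
$$R^{\rm obl}_C(\mathcal G_\kappa)=O\big(n(T/C)^{2/3}\log^3T\big).$$

*(b) There is $c>0$ such that, for $n\ge3$ and $0\le C\le T$,*
$$R^{\rm obl}_C(\mathcal L)\ge\frac c{\log^5T}\min\Big\{n^{3/5}T^{2/5},\ n\Big(\frac T{C+1}\Big)^{2/3}\Big\}.$$

For $n\ge3$ and losses in $\mathcal G_\kappa$, the smallest possible sum of budget and regret is therefore
$$\min_C\,(C+R_C^{\rm res})=\Theta(\sqrt{nT}),\qquad \min_C\,(C+R_C^{\rm obl})=\tilde\Theta(n^{3/5}T^{2/5}).$$

The upper bounds rest on three lemmas. Write $r_t(u)=g_t\cdot(x_t-u)$ and
$$V_p=\max_{v\in\mathcal U}\Big[\sum_{t\in I_p}r_t(v)-\frac12\|v-m_p\|_{A_p}^2\Big].$$

**Lemma 3.** *For any decisions, any division into phases and any $u\in\mathcal U$,*
$$\sum_t\big(f_t(x_t)-f_t(u)\big)\le\frac{n\lambda}8+\sum_pV_p-\gamma\sum_tr_t(u)^2.$$

*Proof.* On $\mathcal U$ we have $F_p(v)\ge F_p(m_p)+\frac12\|v-m_p\|_{A_p}^2$. Also $h_t(v)\ge-r_t(v)$. Hence $\min_{\mathcal U} F_{p+1}\ge\min_{\mathcal U} F_p-V_p$. Since $\min_{\mathcal U} F_1=0$, it follows that
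$$-\sum_th_t(u)\le\frac\lambda2\|u\|^2+\sum_pV_p.$$
By Lemma 1, $f_t(x_t)-f_t(u)\le-h_t(u)-\gamma r_t(u)^2$. □

**Lemma 4.** *Run the local rule for one block with base point $w\in\mathcal X$, and let $Z=\sum_tg_t$ over that block. Then $x_t\in\mathcal X$ and $\|\widetilde Z\|\le8\ell M$. Moreover, for all $v\in\mathcal U$,*
$$\sum_tr_t(v)\le\widetilde Z\cdot(w-v)-\frac12\|Z-\widetilde Z\|_1+16nM\delta.$$

*Proof.* Feasibility follows from (2), since $\beta_t^\pm\in[0,1]$.

Fix an agent and a stretch, and omit the agent index. Let $z=\sum g_t$ over the stretch, and let $\tilde z$ be its clipped value. We have $|g_t|/s\le1/2$ and $\sum g_t^2\le4^j+1\le s^2$. The inequality $\log(1+y)\ge y-y^2$ for $|y|\le1/2$ gives $\log K^\pm_{\rm end}\ge\pm z/s-1$. Since
$$1+\delta K_{t+1}^\pm=(1+\delta K_t^\pm)(1\pm\beta_t^\pm g_t/s),$$
we obtain
$$\pm\sum_t\beta_t^\pm g_t\ge s\log\frac{1+\delta K^\pm_{\rm end}}{1+\delta}\ge(\pm z-s\ell)_+-s\delta.$$
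Substitute this into (2) and use $z-\tilde z=(z-s\ell)_+-(-z-s\ell)_+$. For $|v|\le1/2$,
$$\begin{aligned}\sum_tg_t(x_t-v)&\le\tilde z(w-v)-(1+v)(z-s\ell)_+-(1-v)(-z-s\ell)_++2s\delta\\&\le\tilde z(w-v)-\tfrac12|z-\tilde z|+2s\delta.\end{aligned}\tag{3}$$

Let $\Gamma_i=\sum_t|g_{t,i}|$ over the block, so that $\sum_i\Gamma_i\le M^2$. If agent $i$ has last stretch $J\ge1$, then $\Gamma_i\ge4^{J-1}$. Its scales $s$ then sum to at most $2^{J+2}\le8\sqrt{\Gamma_i}$. If $J=0$, its only scale is $2$, and $|\widetilde Z_i|\le\Gamma_i\le2\sqrt{\Gamma_i}$.

In both cases $|\widetilde Z_i|\le8\ell\sqrt{\Gamma_i}$ and the scales sum to at most $8M$. The norm bound follows, and summing (3) over stretches and agents completes the proof. □

In particular, $\|w-m_p\|\le\ell M\cdot8\ell M/\lambda=1/8$ throughout a phase, so all base points lie in $\mathcal X$.

Now fix an oblivious sequence $f_t(x)=\phi_t(a_t\cdot x)$ in $\mathcal G_\kappa$. Define $G_p$ and $\chi_p$ by Lemma 2 with $v_t=a_t$. These quantities are deterministic. For block $b$ of phase $p$, put
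$$e_b=A_p^{-1}\sum_{j<b\text{ in phase }p}(1-MB_j)\widetilde Z_j,$$
and let $b(t)$ be the block containing round $t$. The bit $B_j$ is independent of $(A_p,\widetilde Z_j)$, so $\mathbb Ee_b=0$. Let $\mathcal B$ be the event that some phase contains more than $\ell$ bits equal to one.

**Lemma 5.** *Let $\epsilon_0=16nM^2\delta$. Always $V_p\le\lambda+\epsilon_0$. Outside $\mathcal B$, for every $u\in\mathcal U$,*
$$V_p\le\sum_{t\in I_p}\big[\nabla f_t(u)\cdot e_{b(t)}+\gamma r_t(u)^2\big]+O(\lambda\chi_p)+\epsilon_0.$$

*Proof.* Write $A=A_p$, $m=m_p$ and $D_b=Z_b-\widetilde Z_b$. Let $w_b$ be the base point in block $b$. Apply Lemma 4 and then maximize over $v\in\mathbb R^n$:
$$V_p\le\sum_b\widetilde Z_b\cdot(w_b-m)+\frac12\Big\|\sum_b\widetilde Z_b\Big\|_{A^{-1}}^2-\frac12\sum_b\|D_b\|_1+\epsilon_0.\tag{4}$$
The first two terms total at most $\ell M^2+M^2/2\le\lambda$. This proves the first claim.

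Outside $\mathcal B$, we have $w_b-m=e_b-A^{-1}\sum_{j<b}\widetilde Z_j$. The cross terms in (4) therefore cancel, leaving
$$V_p\le\sum_b\Big[\widetilde Z_b\cdot e_b+\frac12\|\widetilde Z_b\|_{A^{-1}}^2-\frac12\|D_b\|_1\Big]+\epsilon_0.\tag{5}$$
Also $\|Ae_b\|\le(\ell+1)M\cdot8\ell M\le\lambda/4$. Hence $\|e_b\|\le1/4$ and $\|e_b\|_A^2\le\lambda/16$. Using $\|D_b\|_\infty\le M^2\le\lambda/4$, we get
$$\widetilde Z_b\cdot e_b\le Z_b\cdot e_b+\tfrac14\|D_b\|_1,\qquad \tfrac12\|\widetilde Z_b\|_{A^{-1}}^2\le\|Z_b\|_{A^{-1}}^2+\tfrac14\|D_b\|_1.$$
Thus (5) and the Cauchy–Schwarz inequality give
$$V_p\le\sum_{t\in I_p}\big[g_t\cdot e_{b(t)}+M^2\|g_t\|_{A^{-1}}^2\big]+\epsilon_0.$$

For $e=e_{b(t)}$, the bounds on $\phi_t'$ and $\phi_t''$ imply
$$(g_t-\nabla f_t(u))\cdot e\le\kappa^3|r_t(u)|\,|g_t\cdot e|\le\gamma r_t(u)^2+\frac{\kappa^6\lambda}{64\gamma}\|g_t\|_{A^{-1}}^2.$$
Finally, $A\succeq2\gamma\kappa^{-2}G_p$, so $\sum_{t\in I_p}\|g_t\|_{A^{-1}}^2\le\kappa^4\chi_p/(2\gamma)$. □

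*Proof of Theorem 2(a).* Let $u$ be a best comparator, which is deterministic. In Lemma 3, use the first bound of Lemma 5 when $\chi_p>1$ and the second otherwise. By Lemma 2, outside $\mathcal B$,
$$\mathrm{Reg}_T\le\sum_{p:\chi_p\le1}\ \sum_{t\in I_p}\nabla f_t(u)\cdot e_{b(t)}+O(n\lambda\log T).$$
The double sum has mean zero. It is always at most $TM$ in absolute value, because $\|e_b\|\le M$. Moreover, $\mathrm{Reg}_T\le2T$ and $\mathbb P(\mathcal B)\le T/(\ell+1)!\le T^{-5}$. Taking expectations proves the claim. □

*Proof of the upper bound in Theorem 1.* Projected gradient descent gives $O(\sqrt{nT})$ without communication [2].

For the other bound, use phases of length $\tau=\lceil T/(\lfloor C\rfloor+1)\rceil$, set $\lambda=\tau$ in (1), and play $m_p$ throughout phase $p$. Then
$$V_p\le\tau\min\Big\{1,\sum_{t\in I_p}\|g_t\|_{A_p^{-1}}^2\Big\}.$$
Lemma 3 and Lemma 2 with $v_t=g_t$ give regret $O(n\tau\log T)$. The same argument works with $\mathcal U$ replaced by $\mathcal X$. □

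##### 6. Lower Bounds

We first note that all the minimax regrets are $\Omega(n)$. In round $t\le n$, use the logarithmic loss whose vector $a_t$ is $\pm1/4$ times the $t$th basis vector, with a random sign. Use zero losses afterwards. The team's expected loss is nonnegative, while the best comparator has loss $-n\log(9/8)$.

Both constructions below hide a small drift along the all-ones direction under noise orthogonal to it. The drift is evident from the whole gradient but hard to detect from one coordinate. Symbols introduced in each subsection are local to it.

###### 6.1. The Responsive Adversary

*Proof of the lower bound in Theorem 1.* Form $n'=\lfloor n/2\rfloor$ disjoint pairs of agents. Treat the pairs successively, for $T'=\lfloor T/n'\rfloor$ rounds each, with losses depending only on the current pair. Their regrets add. Set
$$q=120,\qquad \eta=\frac1{100},\qquad k=\Big\lceil\max\{2\sqrt{T'},\,3000(C/n'+1)\}\Big\rceil,\qquad L=\lfloor T'/k\rfloor,\qquad W=\frac L{100q^2}.$$
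We have $L+1=\Omega(\min\{\sqrt{T/n},\,T/(C+1)\})$. If $W<1$, the bound $\Omega(n)$ suffices, so assume $W\ge1$. Put
$$\iota^2=\frac W{4000k},\qquad \varepsilon=\frac\iota{\sqrt L}.$$
Since $L\le k/4$, we have $100\pi\iota\le1/(4q)$.

**Construction.** The adversary can realize any gradient $g_t$ with $\|g_t\|_1\le6\eta$ by choosing the logarithmic loss with $a_t=g_t/(1+g_t\cdot x_t)$. For this loss,
$$f_t(x_t)-f_t(u)=\log(1+r_t(u))\ge r_t(u)-r_t(u)^2.\tag{6}$$

Fix a pair and use $k$ blocks of $L$ rounds. Put $\nu_t=g_{t,1}+g_{t,2}$, and let $Z$ be the running sum of the $\nu_t$. At the start of block $b$, set $m_b=-Z/(2W)$ and draw a uniform sign $\theta_b$. Within the block, let $y_t=x_t-m_b(1,1)$ and choose
$$g_t=\eta y_t+\zeta_t(1,-1)+\theta_b\varepsilon(1,1).\tag{7}$$
The $\zeta_t$ are independent, with density $\mu(z)=\eta^{-1}\cos^2(\pi z/(2\eta))$ on $[-\eta,\eta]$.

The adversary *stops* as soon as $|Z|\ge W/2$. All unused rounds have zero loss. Consequently $|m_b|\le1/4$, $|g_{t,i}|\le3\eta$, and the final value of $Z$ satisfies $|Z|\le W$.

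**Regret decomposition.** For $u=v(1,1)$ with $|v|\le1/2$,
$$r_t(u)=g_t\cdot y_t+(m_b-v)\nu_t,\qquad r_t(u)^2\le44\eta^2\|y_t\|^2+16\varepsilon^2.$$
Also $\theta_b\varepsilon(y_{t,1}+y_{t,2})\ge-\eta\|y_t\|^2/4-2\varepsilon^2/\eta$. The right side of (6) is therefore at least
$$\zeta_t(y_{t,1}-y_{t,2})+\frac{\|y_t\|^2}{400}-216\varepsilon^2+(m_b-v)\nu_t.$$
The first term has mean zero. Let $N_b=\sum\nu_t$ and $H_b=\sum\|y_t\|^2$, summed over the rounds used in block $b$. Expanding $Z^2$ gives
$$\max_{|v|\le1/2}\sum_b(m_b-v)N_b=\sum_b\frac{N_b^2}{4W}-\frac{Z^2}{4W}+\frac{|Z|}2\ge\sum_b\frac{N_b^2}{4W}+\frac{|Z|}4.$$
Let $s$ be the probability of stopping. Since $W/8=500\iota^2k$, the expected regret of the pair is at least
$$\mathbb E\sum_b\Big(\frac{H_b}{400}+\frac{N_b^2}{4W}\Big)+(500s-216)\iota^2k.\tag{8}$$

**One block.** Condition on the seed and on the history before a block that is started. Consider a virtual run of this block in which no communication or stopping occurs. If an agent would call, continue its decisions with zero. Call the block *good* if, in the virtual run,
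$$\frac{H_b}{400}+\frac{N_b^2}{4W}\ge25q^2\iota^2.$$
We show that a block is good with probability at least $1/(6q)$.

By (7), agent $i$'s virtual decisions are functions of its own sequence $(\pm\zeta_t+\theta_b\varepsilon)_t$. Since $\int((\sqrt\mu)')^2=\pi^2/(4\eta^2)$,
$$\big\|\sqrt{\mu(\cdot-\varepsilon)}-\sqrt{\mu(\cdot+\varepsilon)}\big\|_{L^2}^2\le\pi^2\varepsilon^2/\eta^2.$$
Squared Hellinger distance is subadditive over products. The laws of this sequence under $\theta_b=1$ and $\theta_b=-1$ thus have total variation distance at most $100\pi\iota\le1/(4q)$.

Define $Y_i=\eta\sum_ty_{t,i}$ if $\sum_ty_{t,i}^2<(100q\iota)^2$, and $Y_i=0$ otherwise. Then $|Y_i|\le q\varepsilon L$, and so $|\mathbb E\theta_bY_i|\le\varepsilon L/4$. The variable
$$X=2\varepsilon L+\theta_b(Y_1+Y_2)$$
has mean at least $3\varepsilon L/2$ and is at most $(2q+2)\varepsilon L$. Hence $\mathbb P(X\ge\varepsilon L)\ge1/(6q)$.

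On this event, either $H_b\ge(100q\iota)^2$ or $\theta_bN_b=X\ge\varepsilon L$. In both cases the block is good.

**Summation.** The real and virtual runs agree unless the block contains a call or the stop. At least $(1-s)k$ blocks are started in expectation. If $C'$ is the expected number of communication rounds during the pair's period, (8) is at least
$$25q^2\iota^2\Big(\frac{(1-s)k}{6q}-C'-1\Big)+(500s-216)\iota^2k=284\iota^2k-360000\,\iota^2(C'+1).$$
Summing over pairs gives at least $164n'\iota^2k=\Omega(nL)$, as required.

For a deterministic protocol, some realization of the adversary's coins attains this regret. That realization determines a fixed sequence of losses. □

###### 6.2. The Oblivious Adversary

An oblivious adversary cannot use the response $\eta y_t$ in (7), and agents that discover the drift can profit from it. We therefore make the drift so rare that searching for it costs more than it yields.

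Form $n'=\lfloor n/3\rfloor$ disjoint triples and treat them successively for $T'=\lfloor T/n'\rfloor$ rounds each. For a sufficiently small constant $c_0$, put
$$\sigma=\frac1{\log T},\qquad \iota=\sigma^3,\qquad L=\Big\lfloor c_0\min\Big\{\sigma^2(T')^{2/5},\Big(\frac T{C+1}\Big)^{2/3}\Big\}\Big\rfloor.$$
By the bound $\Omega(n)$, we may assume that $T$ is large and $L\ge1$. Set
$$k=\lfloor T'/L\rfloor,\qquad p=\frac Lk\le\frac{2L^2}{T'}\le\frac12,\qquad \varepsilon=\frac\iota{\sqrt L}.$$
The symbol $\omega$ denotes a quantity bounded by $\exp(-c\log^2T)$, and may change between occurrences.

Fix a triple, and let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp\subset\mathbb R^3$. Use $k$ blocks of $L$ rounds, followed by zero losses. Independently for each block, let $\theta_b=\pm1$ with probability $p/2$ each, and $\theta_b=0$ otherwise. Draw independent $\xi_t\sim N(0,\sigma^2\Pi)$, and use the logarithmic loss with
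$$a_t=\xi_t\,\mathbb I\{\|\xi_t\|\le1/8\}+\theta_b\varepsilon\mathbf 1.$$

In the next two lemmas we fix a block and condition on the seed and the preceding history. We number its rounds $1,\dots,L$ and write $\mathbb P_\theta$ for further conditioning on $\theta_b=\theta$. Put
$$H=\sum_{t=1}^L\|\Pi x_t\|^2.$$
This quantity measures both the strength and the cost of signalling. Let $\tau$ be the first $t$ with $\sum_{t'\le t}\|\Pi x_{t'}\|^2>100\iota^2$, or infinity if there is none.

**Lemma 6.** *Fix $\theta$ and two agents $i\ne j$ of the triple. There is a random sequence $Y\in(\mathbb R^2)^L$ with the following properties.*

1. *Except with probability $\omega$, we have $Y_t=(g_{t,i},g_{t,j})$ for all $t<\tau$.*
2. *If $Q$ is the law of $(\xi_{t,i},\xi_{t,j})_{t\le L}$, then every measurable set $S$ satisfies*
$$\mathbb P_\theta(Y\in S)\le3Q(S)+\omega,\qquad Q(S)\le3\mathbb P_\theta(Y\in S)+\omega.$$

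The proof is in the Appendix. The next lemma shows that agents who react substantially to a drift must also signal or call when there is none.

**Lemma 7.** *There is a path $z\in[-1,1]^L$, depending only on the conditioning, such that for every $\theta$,*
$$\mathbb P_\theta\Big(\max_{i\le3}\|x_{\cdot,i}-z\|>5\iota\Big)\le162\Big(\mathbb P(\text{a call in the block})+\frac{\mathbb EH}{\iota^2}\Big)+\omega.$$

*Proof.* Agents outside the triple observe zeros. If one of them calls on those observations, a call is certain and the claim is trivial. Assume otherwise.

For a sequence $y\in\mathbb R^L$ of observations, let $\varphi_i(y)\in[-1,1]^L$ be agent $i$'s decision path when nobody else calls. After its own call, or after an impossible observation, continue the path with zero.

In a *reference run*, feed agent $i$ the sequence $\xi_{\cdot,i}$. Let $\rho$ be the probability that in this run someone calls or $H>\iota^2$.

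When $\theta=0$, the three real derivatives sum to zero, so any two determine the third. If the real run has no call and $H\le\iota^2$, then $\tau=\infty$. The second inequality of Lemma 6 therefore gives
$$\rho\le3\mathbb P_0(\text{a call, or }H>\iota^2)+\omega\le6\Big(\mathbb P(\text{a call})+\frac{\mathbb EH}{\iota^2}\Big)+\omega.\tag{9}$$
The last step uses Markov's inequality and $\mathbb P(\theta_b=0)\ge1/2$.

Two coordinates of $\xi_t$ have correlation $-1/2$. Let $U,U',U''$ be independent copies of $\xi_{\cdot,1}$, and put
$$V=-\frac{U+U'}2+\frac{U''}{\sqrt2}.$$
Both $(U,V)$ and $(U',V)$ have the law of $(\xi_{\cdot,1},\xi_{\cdot,2})$. When $H\le\iota^2$, any two decision paths are within distance $\sqrt2\iota$. Comparing with $\varphi_2(V)$ gives
$$\mathbb P\big(\|\varphi_1(U)-\varphi_1(U')\|>2\sqrt2\iota\big)\le2\rho.$$
Fix a value of $U'$ for which this inequality holds conditionally, and set $z=\varphi_1(U')$.

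Let $S_i$ be the set of observation sequences $y$ on which agent $i$ calls or $\|\varphi_i(y)-z\|>5\iota$. Since $3\sqrt2<5$, each $S_i$ has reference probability at most $3\rho$.

Now consider the real run under any $\theta$. Take the first moment at which an agent calls, or makes a decision for which $\sum_{t'\le t}(x_{t',i}-z_{t'})^2$ exceeds $25\iota^2$. All observations received before that moment come from rounds preceding $\tau$, because through those rounds
$$\sum_t\|\Pi x_t\|^2\le\sum_t\|x_t-z_t\mathbf 1\|^2\le75\iota^2.$$
Every continuation of that agent's observations belongs to $S_i$. Apply the first inequality of Lemma 6 to a pair containing $i$, and sum over $i$. Such a moment exists with probability at most $27\rho+\omega$. Combining this with (9) proves the lemma. □

*Proof of Theorem 2(b).* We use
$$s+s^2/4\le-\log(1-s)\le s+s^2\qquad(|s|\le1/2).$$
The truncated noise is symmetric, and its covariance is at least $\sigma^2\Pi/2$. The team's conditional expected loss in a block is therefore at least
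$$\frac{\sigma^2}8\mathbb EH+\varepsilon\,\mathbb E\Big[\theta_b\sum_{t,i}x_{t,i}\Big].$$
Since $\mathbb E\theta_b=0$, we may subtract $z_t$ from each $x_{t,i}$. The resulting sum is at most $15\iota\sqrt L$ in absolute value outside the event of Lemma 7, and at most $6L$ always. The expected loss is thus at least
$$\Big(\frac{\sigma^2}8-\frac{972\,p\varepsilon L}{\iota^2}\Big)\mathbb EH-972\,p\varepsilon L\;\mathbb P(\text{a call})-15p\iota^2-\omega.\tag{10}$$
We have $p\varepsilon L\le2\iota L^{5/2}/T'$. For small $c_0$, the two restrictions on $L$ give
$$972\,p\varepsilon L\le\frac{\sigma^2\iota^2}8,\qquad 972\,p\varepsilon L\,C\le\frac{n'\iota L}4.$$
Sum (10) over all blocks and triples, using $kp=L$. The team's expected total loss is at least
$$-n'L\big(\iota/4+15\iota^2\big)-\omega.\tag{11}$$

For one triple, let $\Theta=\sum_b\theta_b$. Then $\mathbb E\Theta^2=L$ and $\mathbb E\Theta^4\le4L^2$. Hölder's inequality gives $\mathbb E|\Theta|\ge\sqrt L/2$. The noise is orthogonal to the comparators $\pm\frac12\mathbf 1$, so the better of these has expected loss at most
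$$-\frac32\varepsilon L\,\mathbb E|\Theta|+\frac94\varepsilon^2Lkp\le-\frac34\iota L+\frac94\iota^2L.\tag{12}$$
By (11) and (12), for large $T$,
$$\mathbb E\,\mathrm{Reg}_T\ge n'\iota L\big(1/2-18\iota\big)-\omega\ge n'\iota L/4.$$
The losses were drawn independently of the seed, so some fixed sequence attains this bound. Substituting $\iota$ and $L$ completes the proof. □

##### 7. Conclusion and Discussion

When the loss couples the agents' decisions, the benefit of exp-concavity depends on communication. Against a responsive adversary, silent agents do no better than gradient descent, and periodic Newton steps give the optimal trade-off up to a logarithm. Against an oblivious adversary, sampled Newton steps improve the exponent from $1$ to $2/3$, and this improvement is optimal.

Three questions remain open for the oblivious adversary.

- For $C<n^{3/5}T^{2/5}$, our bounds do not match. At $C=0$ the regret lies between $\tilde\Omega(n^{3/5}T^{2/5})$ and $O(\sqrt{nT})$.
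- Theorem 2(a) uses the generalized linear form and the margin between $\mathcal U$ and $\mathcal X$. We have not proved it for all exp-concave losses or for comparators on the boundary. Its messages also contain whole histories, since only rounds are counted.
- Lemma 7 needs three agents. With two, the reference observations determine each other, and the randomized minimax rate may be different.

##### Appendix. Proof of Lemma 6

Parametrize $\mathbf 1^\perp$ by coordinates $i$ and $j$, and let $\mu$ be the density of $\xi_t$ in these coordinates. For $\|\xi_t\|\le1/8$, the pair of observed derivatives is $\Psi_t(\xi_t)$, where
$$\Psi_t(\xi)=\frac{(\xi_i+\theta\varepsilon,\ \xi_j+\theta\varepsilon)}{1-\xi\cdot\Pi x_t-\theta\varepsilon\,\mathbf 1\cdot x_t}.$$
Put $d_t=\|\Pi x_t\|+\varepsilon$. For $t<\tau$ we have $d_t\le11\iota$. On $\|\xi\|\le1/4$, both $\Psi_t-\mathrm{id}$ and its derivative are then $O(d_t)$.

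Fix a smooth cutoff $\psi$ equal to $1$ on $\|\xi\|\le1/8$ and to $0$ on $\|\xi\|\ge1/4$. Define
$$\widehat\Psi_t=\begin{cases}\mathrm{id}+\psi\cdot(\Psi_t-\mathrm{id}),&t<\tau,\\ \mathrm{id},&t\ge\tau,\end{cases}\qquad Y_t=\widehat\Psi_t(\xi_t).$$
Property 1 follows from $\mathbb P(\|\xi_t\|>1/8)=\exp(-1/(128\sigma^2))$ and a union bound.

For large $T$, each $\widehat\Psi_t$ is a diffeomorphism of the plane determined by $\xi_1,\dots,\xi_{t-1}$. Hence $Y$ and $\xi$ generate the same filtration. By change of variables, the conditional density of $Y_t$ relative to $\mu$ is $e^{\Lambda_t}$, where
$$\Lambda_t=\log\frac{\mu(\xi_t)}{\mu(\widehat\Psi_t(\xi_t))\,|\det D\widehat\Psi_t(\xi_t)|}.$$
The map is the identity outside a fixed compact set. Therefore $|\Lambda_t|\le b_t$, where $b_t=O(d_t/\sigma^2)$ for $t<\tau$ and $b_t=0$ afterwards. These bounds are predictable, and on every path
$$\sum_tb_t^2\le B,\qquad B=O(\iota^2/\sigma^4)=O(\sigma^2).$$

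Under $\mathbb P_\theta$, the conditional mean of $\Lambda_t$ is a relative entropy. Under $Q$, the conditional mean of $-\Lambda_t$ is the reverse relative entropy. Each is at most their sum,
$$\int\Lambda_t(e^{\Lambda_t}-1)\,d\mu\le b_t(e^{b_t}-1)\le2b_t^2.$$
Hoeffding's lemma and the exponential supermartingale bound now give
$$\max\Big\{\mathbb P_\theta\Big(\sum_t\Lambda_t>1\Big),\ Q\Big(\sum_t\Lambda_t<-1\Big)\Big\}\le\exp\Big(-\frac{(1-2B)^2}{2B}\Big)=\omega.$$
The law of $Y$ has density $\exp(\sum_t\Lambda_t)$ relative to $Q$. Since $e<3$, property 2 follows. □

##### References

[1] X. Chu, "A distributed online Newton step algorithm for multi-agent systems," *Mathematical Problems in Engineering*, Article ID 1007032, 2022.

[2] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *ICML*, 2003.

[3] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Machine Learning*, vol. 69, 2007.

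[4] F. Yan, S. Sundaram, S. V. N. Vishwanathan, and Y. Qi, "Distributed autonomous online learning: regrets and intrinsic privacy-preserving properties," *IEEE Transactions on Knowledge and Data Engineering*, vol. 25, 2013.

[5] Y. Wan, T. Wei, M. Song, and L. Zhang, "Nearly optimal regret for decentralized online convex optimization," *COLT*, 2024.

[6] H. Qiu, M. Zhang, and Y. Wan, "Decentralized online exp-concave optimization," arXiv:2610.25017, 2026.

[7] M. Raginsky, N. Kiarashi, and R. Willett, "Decentralized online convex programming with local information," *American Control Conference*, 2011.

[8] S. Lee, A. Nedić, and M. Raginsky, "Coordinate dual averaging for decentralized online optimization with nonseparable global objectives," *IEEE Transactions on Control of Network Systems*, vol. 5, 2018.

[9] J. Duchi, E. Hazan, and Y. Singer, "Adaptive subgradient methods for online learning and stochastic optimization," *Journal of Machine Learning Research*, vol. 12, 2011.

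[10] D. P. Kingma and J. Ba, "Adam: a method for stochastic optimization," *ICLR*, 2015.

[11] T. van Erven, W. M. Koolen, and D. van der Hoeven, "MetaGrad: adaptation using multiple learning rates in online learning," *Journal of Machine Learning Research*, vol. 22, 2021.

[12] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *Journal of Computer and System Sciences*, vol. 71, 2005.

[13] U. Sherman and T. Koren, "Lazy OCO: online convex optimization on a switching budget," *COLT*, 2021.

[14] F. Orabona and D. Pál, "Coin betting and parameter-free online learning," *NeurIPS*, 2016.

[15] P. DeMarzo, I. Kremer, and Y. Mansour, "Online trading algorithms and robust option pricing," *STOC*, 2006.

[16] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM Journal on Control*, vol. 6, 1968.

[17] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM Journal on Applied Mathematics*, vol. 28, 1975.

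[18] C. Dwork, G. N. Rothblum, and S. Vadhan, "Boosting and differential privacy," *FOCS*, 2010.
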